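# The optimal Gaussian comparison for confined diffusion on hyperbolic space

Claude

*Autonomous unpublished manuscript*

## Abstract

The forward process of a diffusion model on hyperbolic space $\mathbb H^n$ needs a confining drift, and one would like to know how fast a Euclidean Ornstein–Uhlenbeck process it can match. We compute this rate exactly, for every $n\ge2$ and every confinement $c>0$, when the invariant law $\mu$ is the isotropic Riemannian normal or the isotropic wrapped normal. Put
$$\kappa=\frac{\sqrt2\,\Gamma(n/2)}{\Gamma((n-1)/2)}\int\frac{d\mu}{\sinh r},$$
where $r$ is the distance to the centre. We prove that $\mu$ satisfies the Gaussian isoperimetric inequality with constant $\kappa$, and that half-spaces through the centre are the only nontrivial equality cases. Consequently the Langevin diffusion of $\mu$ satisfies Borell's noise stability inequality with correlation $e^{-\kappa^2t}$, for all pairs of events and all times, and $\kappa^2$ is the largest rate for which this holds. The results include the range $c<n-1$, where the Bakry–Émery curvature of the Riemannian normal is negative. For that law they also give the spectral gap bound $\lambda_1(c)\ge c-\frac23(n-1)$, which settles a conjectured asymptotic. Minimising sets of volume other than one half are not half-spaces, and the proof does not identify them. It shows that the isoperimetric deficit of an extremal set would decrease if $c$ were increased.

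## 1 Introduction

A score based model reverses a process that erases its data. On $\mathbb R^n$ this is usually the Ornstein–Uhlenbeck (OU) process, and two sharp theorems describe how it forgets. The Gaussian isoperimetric inequality [2, 3] finds the narrowest cuts of the prior. Borell's inequality [4] bounds the probability that any event at time $0$ is followed by any other at time $t$. The decay of variance and of entropy are consequences.

On $\mathbb H^n$ the corresponding process has invariant law $\mu_c\propto e^{-cr^2/2}\,d\mathrm{vol}$. The paper [1] studies its spectral gap $\lambda_1(c)$ in order to measure what negative curvature costs a generative model. It finds that the slowest mode is a first spherical harmonic, that the gap is exponentially small for small $c$, and that $\lambda_1(c)\le c-\frac23(n-1)+o(1)$ for large $c$. The matching lower bound is left open.

We take up the two nonlinear questions behind these results. Which cut of the prior is the narrowest? What is the fastest Euclidean OU process that forgets no faster than the hyperbolic process, on every pair of events and at every time? The results hold for the isotropic Riemannian and wrapped normal laws, for all $n\ge2$ and $c>0$.

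- **The narrowest bisection (Section 3.1).** Half-spaces through the centre are the only sets of measure $\frac12$ with least perimeter.
- **The sharp Gaussian isoperimetric inequality (Section 3.2).** The constant $\kappa$ read off from these half-spaces is valid at every volume. This is the main theorem.
- **The optimal comparison rate (Section 4).** The forward process is dominated in convex order by the one dimensional OU process of rate $\kappa^2$, and by no faster one. For the Riemannian normal this yields $\lambda_1(c)-c\to-\frac23(n-1)$.

**Related work.** The two laws are discussed in [5, 6]. The closest earlier inequality is that of Bakry and Ledoux [7], which gives the Riemannian normal the constant $\sqrt{c-(n-1)}$ when $c>n-1$. E. Milman [8] proved sharp comparisons under curvature-dimension conditions of negative dimension; their model profiles are not Gaussian. Barthe and Maurey [9] found the sharp Gaussian constant of the round sphere. For radial log-concave measures on $\mathbb R^n$, Huet [10] gave bounds up to universal factors; see also [11]. Log-*convex* radial densities, for which balls are optimal, are treated in [12, 13, 14]. Recent work on hyperbolic Gaussians gives a logarithmic Sobolev inequality with a potential term [15] and high dimensional limits [16]. We know of no earlier sharp isoperimetric inequality for either law.

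Several tools are borrowed. The reduction to a generating curve follows [12]. Translations are used as test variations in [17, 18]. The sign argument of Appendix A is of the kind used for tridiagonal cooperative systems [19], and Lemma B.2 is a variation diminishing argument. The passage from perimeter to the semigroup is Talenti's method [20, 21]. The principal new step is the monotonicity in $c$ proved in Appendix B.

## 2 Two normal laws, perimeter and the Gaussian profile

Let $\mathbb H^n$, $n\ge2$, have curvature $-1$. Fix a centre $o$ and write $r=d(o,\cdot)$. For $c>0$ let $\mu=\mu_c\propto e^{-V}d\mathrm{vol}$ be the probability measure given by one of the potentials
$$V=\tfrac c2r^2\quad\text{(Riemannian normal)},\qquad V=\tfrac c2r^2+(n-1)\log\frac{\sinh r}{r}\quad\text{(wrapped normal)}.\tag{1}$$
The second law is the image of $N(0,c^{-1}\mathrm{Id})$ under $\exp_o$. In both cases the forward process is $dX_t=-\nabla V\,dt+\sqrt2\,dB_t$, with generator $\mathcal L=\Delta-\nabla V\cdot\nabla$ and semigroup $P_t$.

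The perimeter $\operatorname{Per}(A)$ is the integral of the density of $\mu$ over the reduced boundary of $A$. It is $+\infty$ if $A$ does not have locally finite perimeter. Sets are identified up to null sets. A set is *isoperimetric* if it has least perimeter for its measure. A *central half-space* is one side of a totally geodesic hyperplane through $o$.

Let $\gamma$ be the standard Gaussian measure on $\mathbb R$, $\Phi$ its distribution function and $I=\Phi'\circ\Phi^{-1}$ its isoperimetric profile. In polar coordinates a central half-space has perimeter $\frac{|S^{n-2}|}{|S^{n-1}|}\int(\sinh r)^{-1}d\mu$. This equals $\kappa I(\frac12)$, where
$$\kappa=\kappa(c)=\frac{\sqrt2\,\Gamma(n/2)}{\Gamma((n-1)/2)}\int\frac{d\mu}{\sinh r}.\tag{2}$$

## 3 The sharp isoperimetric inequality

### 3.1 Central half-spaces are the narrowest bisections

**Theorem 3.1 (Bisection).** *Let $V$ be a smooth radial function on $\mathbb H^n$, and suppose that $q=V'\coth r$ satisfies*
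$$q(0)>0,\qquad q'>0\text{ on }(0,\infty),\qquad \sup q'<\infty,\qquad q(r)\to\infty .\tag{H}$$
*Then the isoperimetric sets of measure $\frac12$ for $\mu\propto e^{-V}d\mathrm{vol}$ are exactly the central half-spaces. Both potentials in (1) satisfy (H).*

The proof (Appendix A) shows that a symmetrised minimiser of any volume is a central half-space, lies strictly inside one, or strictly contains one. It uses no curvature bound.

### 3.2 The constant of the half-space holds at every volume

**Theorem 3.2 (Gaussian isoperimetry on hyperbolic space).** *Let $n\ge2$, $c>0$, and let $\mu$ be either law in (1). Every Borel set $A$ satisfies*
$$\operatorname{Per}(A)\ \ge\ \kappa\,I(\mu(A)).$$
*If $0<\mu(A)<1$, equality holds exactly for central half-spaces. In particular the Cheeger constant $\inf_A\operatorname{Per}(A)/\min\{\mu(A),1-\mu(A)\}$ equals $\sqrt{2/\pi}\,\kappa$.*

This cannot be proved by evaluating half-spaces at other volumes. A hyperplane at distance $s>0$ from $o$ has weighted mean curvature $\pm\sinh s\cdot V'(r)/\sinh r$. That is not constant, so the half-spaces it bounds are not even stationary.

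The proof (Appendix B) minimises the deficit $\operatorname{Per}(A)/\kappa-I(\mu(A))$ over $A$ and $c$ together. At a minimiser, the derivative in $c$ is a boundary integral involving the angle between $\partial A$ and the rays from $o$. A maximum principle bounds this angle from below. A one dimensional inequality then makes the derivative negative unless the volume is $0$, $\frac12$ or $1$.

### 3.3 The constant at strong and weak confinement

**Proposition 3.3 (Size of the constant).** *For both laws $\kappa^2\le c$. For the Riemannian normal,*
$$\kappa^2\ge c-\tfrac23(n-1)\qquad\text{for all }c>0.$$
*For fixed $n$ and $c\downarrow0$, one has $\kappa^2\asymp e^{-(2n-3)/c}$ for the Riemannian normal and $\kappa^2\asymp c^{\,n}$ for the wrapped normal.*

For the Riemannian normal on $\mathbb H^2$, formula (2) reads $\kappa=\sqrt{2/\pi}\,e^{-1/(2c)}/\operatorname{erf}(1/\sqrt{2c})$. The table compares it with the curvature bound and with the numerical gaps reported in [1].

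| $c$ | 0.5 | 1 | 2 | 4 |
|---|---|---|---|---|
| Bakry–Ledoux rate $c-1$ | none | 0 | 1 | 3 |
| optimal rate $\kappa^2$ | 0.121 | 0.503 | 1.425 | 3.381 |
| spectral gap $\lambda_1(c)$ | 0.176 | 0.565 | 1.474 | 3.412 |

## 4 From the inequality to the forward process

Let $T_t$ be the OU semigroup on $(\mathbb R,\gamma)$, with generator $\partial_x^2-x\partial_x$. For $f\in L^1(\mu)$ let $f^\sharp$ be the nonincreasing function on $(\mathbb R,\gamma)$ with the same distribution as $f$. Put $N_\varrho(a,b)=\mathbb P(G\le\Phi^{-1}(a),\,G'\le\Phi^{-1}(b))$, where $G,G'$ are jointly Gaussian, standard, and have correlation $\varrho$.

**Theorem 4.1 (Optimal Gaussian comparison).** *Let $n\ge2$, $c>0$, and let $\mu$ be either law in (1).*

*(i) For every $f\in L^1(\mu)$, every convex $\phi$ and every $t\ge0$,*
$$\int\phi(P_tf)\,d\mu\le\int\phi(T_{\kappa^2t}f^\sharp)\,d\gamma .$$

*(ii) If $X_0\sim\mu$, then for all Borel sets $A,B$ and all $t\ge0$,*
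$$\mathbb P(X_0\in A,\ X_t\in B)\le N_{e^{-\kappa^2t}}\big(\mu(A),\mu(B)\big).$$

*(iii) Both statements fail if $\kappa^2$ is replaced by a larger number.*

The proof is in Appendix C. When $f$ is the density of the data relative to $\mu$, part (i) bounds every $\phi$-divergence between the forward law and the prior by a one dimensional Gaussian quantity. This covers total variation, relative entropy and $\chi^2$.

**Corollary 4.2 (The gap at strong confinement).** *For the Riemannian normal, $\lambda_1(c)\ge\kappa^2\ge c-\frac23(n-1)$ for all $c>0$, and $\lambda_1(c)-c\to-\frac23(n-1)$ as $c\to\infty$.*

Indeed, (i) with $\phi(x)=x^2$ gives $\operatorname{Var}(P_tf)\le e^{-2\kappa^2t}\operatorname{Var}f$. Proposition 3.3 gives the second inequality, and [1, Theorem 3.5] is the matching upper bound.

**Corollary 4.3 (Several points).** *A finite product of laws of the form (1), with constants $\kappa_i$, satisfies $\operatorname{Per}(A)\ge(\min_i\kappa_i)\,I(\mu(A))$ on the Riemannian product. The constant is optimal.*

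This follows because the Gaussian isoperimetric inequality passes to products without loss [9]. A central half-space in a factor with the smallest $\kappa_i$ gives equality.

## 5 Limitations and open problems

Theorem 3.2 determines the isoperimetric profile only at volume $\frac12$. Elsewhere it is a strict lower bound, and we do not prove uniqueness of minimisers there. Theorem 4.1 has the best rate that is valid at all times, and it is the limit $t\to0$ that forces this rate. We do not prove that central half-spaces maximise $\mathbb P(X_0\in A,X_t\in A)$ among sets of measure $\frac12$ at a fixed $t>0$. Finally, Appendix B uses the specific potentials (1). Anisotropic laws and irreducible symmetric spaces of higher rank are not covered.

## A The shape of isoperimetric sets

In the appendices we write
$$k=n-1,\qquad m=n-2,\qquad S=\sinh r,\qquad C=\cosh r,$$
and $K$ denotes a constant that may change between occurrences. Throughout this appendix $V$ satisfies (H). Then $V'=q\tanh r\to\infty$ and $V''=q'\tanh r+q/C^2>0$.

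Let $x=x_1,x_2,\dots,x_n$ be the spatial coordinates of the hyperboloid, and let $y=|(x_2,\dots,x_n)|$. Thus $x=S\cos\theta$, $y=S\sin\theta$ with $\theta\in[0,\pi]$, and $C^2=1+x^2+y^2$. Call a set *symmetrised* if it meets each sphere about $o$ in a cap centred on $\theta=0$.

**Proposition A.1.** *Let $A$ be a symmetrised isoperimetric set with $0<\mu(A)<1$. Then $\Sigma=\partial A$ is smooth. If $\mu(A)=\frac12$, then $A=\{x>0\}$. If $\mu(A)<\frac12$, then $o\notin\Sigma$ and the outer normal $\nu$ satisfies $\sigma:=-\partial_\nu r>0$ on $\Sigma$.*

### A.1 Regularity and variation formulas

We use the following standard facts.

- Isoperimetric sets exist, by $BV$ compactness and finiteness of $\mu$.
- Replacing each spherical section of a set by the cap of equal area preserves measure and does not increase perimeter [22].
- The boundary of an isoperimetric set is smooth off a closed set of dimension at most $n-8$, and is smooth wherever a tangent cone is a hyperplane [23].

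For a symmetrised set the singular set is $O(n-1)$-invariant. Orbits off the axis $\{y=0\}$ have dimension $n-2$, so singular points lie on the axis. A tangent cone there is an invariant minimal cone. Its link is a union of minimal parallels of $S^{n-1}$, hence the equator. So $\Sigma$ is smooth.

Integrals over $\Sigma$ are taken against weighted area. Let $\mathrm{II}=\nabla\nu$, and let $\Delta_V=\Delta_\Sigma-\nabla V\cdot\nabla_\Sigma$. By the first and second variation formulas [24], $H=\operatorname{tr}\mathrm{II}+V'\sigma$ is constant on $\Sigma$. Moreover the quadratic form $Q$ of $-J$, where
$$J=\Delta_V+|\mathrm{II}|^2-k+\nabla^2V(\nu,\nu),$$
is nonnegative on compactly supported Lipschitz functions of mean zero. For a compactly supported field $\phi(r)\partial_r$ with $\phi(0)=0$, the first variation formula reads
$$\int_\Sigma\Big[(1-\sigma^2)\phi'+\big((m+\sigma^2)\coth r-V'+H\sigma\big)\phi\Big]=0.\tag{3}$$

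Take $\phi=re^{Kr}\chi_R$, where $\chi_R$ is a nonincreasing cutoff with $\chi_R=1$ on $[0,R]$ and $|\chi_R'|\le1$. Since $V'\to\infty$, the integrand is at most $-\phi$ outside a ball independent of $R$. Hence $\int_\Sigma e^{Kr}<\infty$ for every $K$.

It follows that (3) extends to $\phi$ with $|\phi|+|\phi'|$ of polynomial growth. Also, suppose $\psi$ is smooth with $|\psi|+|J\psi|\le Ke^r$, and $\Omega$ is a union of components of $\{\psi\ne0\}$. Then
$$Q(\chi_R\psi1_\Omega)=\int_\Omega\big(\psi^2|\nabla_\Sigma\chi_R|^2-\chi_R^2\psi J\psi\big)\longrightarrow-\int_\Omega\psi J\psi.\tag{4}$$

### A.2 The boundary is a single curve moving away from the axis

Write $\nu=-\sin\alpha\,e_r+\cos\alpha\,e_\theta$, so that $\sigma=\sin\alpha$. Since $A$ is symmetrised, $\cos\alpha\ge0$. Parametrise each component of the generating curve in $\{y>0\}$ by arc length $s$, with
$$\dot r=\cos\alpha\ge0,\qquad S\dot\theta=\sin\alpha .$$
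A component cannot be a loop, for then $r$ would be constant and $\theta$ strictly monotone. Followed backwards it stays in a compact set, so it starts on the axis. We take $s=0$ there; smoothness gives $\dot y(0)=1$.

For a Killing field $Z$, moving $\Sigma$ along $Z$ shows that $J\langle Z,\nu\rangle=\partial_\nu(ZV)$. Apply this to the translations $Z_i=C\nabla x_i-x_i\nabla C$, for which $Z_iV=V'x_i/S$. With $\zeta_i=\langle Z_i,\nu\rangle$ and $i\ge2$,
$$-\zeta_1=\dot y=\cos\theta\sin\alpha+C\sin\theta\cos\alpha,\qquad J\dot y=V''\cos\theta\sin\alpha+\tfrac qC\sin\theta\cos\alpha,$$
$$\zeta_i=\tfrac{x_i}y\big(C\cos\theta\cos\alpha-\sin\theta\sin\alpha\big),\qquad J\zeta_i=\tfrac{x_i}y\big(\tfrac qC\cos\theta\cos\alpha-V''\sin\theta\sin\alpha\big).$$
Put $e_1=\dot yJ\dot y$ and $e_2=\sum_{i\ge2}\zeta_iJ\zeta_i$. These formulas give three sign facts.

1. $e_1+e_2=V''\sin^2\alpha+q\cos^2\alpha>0$.
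2. Where $\dot y\le0$ we have $\cos\theta\sin\alpha\le0$, and hence $e_2\ge0$.
3. Where $\dot y<0$ we have $e_1>0$, because $J\dot y=V''\dot y-q'S\sin\theta\cos\alpha$.

Let $\Sigma'$ be a component of $\Sigma$. For $i\ge2$ the function $\chi_R\zeta_i1_{\Sigma'}$ is odd in $x_i$, so it has mean zero, and (4) gives $\int_{\Sigma'}e_2\le0$. By fact 2 the same inequality holds over the nonempty set $\Sigma'\cap\{\dot y>0\}$. By fact 1 the integral of $e_1$ over that set is positive.

Thus each set $\Sigma'\cap\{\dot y>0\}$ carries a function with $Q<0$. By fact 3, so does $\{\dot y<0\}$ if it is nonempty. Two such functions on disjoint sets would have a combination of mean zero with $Q<0$. Therefore $\Sigma$ is connected and $\dot y\ge0$. The curve never returns to the axis, so $r\to\infty$ along it.

### A.3 A cooperative system

The principal curvatures of $\Sigma$ are $h_1$, along the curve, and $h_2=\partial_\nu y/y$, with multiplicity $m$. For $n=2$ we define $h_2$ by the same formula. Put
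$$p=\sigma\tanh r=-\partial_\nu C/C,\qquad b=h_1+p,\qquad d=h_2+p.$$
Then
$$H=b+md+(q-k)p,\qquad \dot x=Cyd,\qquad b(0)=d(0).$$
At $s=0$ the normal points towards decreasing $x$, since $\zeta_1=-1$ there. So $p(0)=x(0)/C(0)$.

In Minkowski space $\dot\nu$ is $h_1$ times the unit tangent. Hence $(\partial_\nu C)^{\cdot}=h_1\dot C$ and $(\partial_\nu y)^{\cdot}=h_1\dot y$. Together with $\dot H=0$ this gives
$$-\dot p=b\frac{\dot C}C,\qquad \dot b=m(d-b)\frac{\dot y}y+(q-1)b\frac{\dot C}C-\dot qp,\qquad \dot d=(b-d)\frac{\dot y}y-b\frac{\dot C}C.\tag{5}$$
Since $C\dot C=x\dot x+y\dot y$, the last equation can also be written
$$\dot d=\frac{(1+x^2)\dot y}{C^2y}\,b-\Big(\frac{\dot y}y+\frac{bxy}C\Big)d.\tag{6}$$
Regard the coefficients in (5) and (6) as given functions of $s$. Because $\dot C,\dot y,\dot q\ge0$, the vector $z=(-p,b,d)$ solves on $s>0$ a linear system with nonnegative off-diagonal coefficients. Such a system preserves each of the componentwise conditions $z\ge0$ and $z\le0$.

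**The initial point.** These conditions also propagate from $s=0$. Since $\dot V=q\dot C/C$, the system (5) is equivalent to
$$\big((b-d)y^ke^{-V}\big)^{\cdot}=y^ke^{-V}(\dot Vd-\dot qp),\qquad (Cd)^{\cdot}=C(b-d)\Big(\frac{\dot y}y-\frac{\dot C}C\Big),\qquad -\dot p=\big((b-d)+d\big)\frac{\dot C}C.$$
Near $0$ we have $y\sim s$ and $0\le\dot y/y-\dot C/C\le K/s$. Integrating the first equation expresses $(b-d)/s$ as a bounded positive operator applied to $(-p,d)$. The other two then form a fixed point equation for $(-p,d)$. Its linear part is positive, and is a contraction on a short interval. Iteration preserves the common sign of the initial values.

**Claim.** *Unless $p\equiv0$, there is no $s_1\ge0$ with $z(s_1)\ge0$ or $z(s_1)\le0$.*

Suppose $z(s_1)\ge0$; the other case is the same with all signs reversed. Then $z\ge0$ on $[s_1,\infty)$, and there
$$\big(bCy^me^{-V}\big)^{\cdot}=Cy^me^{-V}\big(md\,\dot y/y-\dot qp\big)\ge0.$$
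On the other hand $0\le b\le|H|+q+k$ and $V/r\to\infty$, so $bCy^me^{-V}\to0$. Hence $b=\dot qp=md\,\dot y=0$ on $[s_1,\infty)$.

By (5), $p$ is then constant there, and it is zero because $q$ is unbounded. So this part of the curve is a ray, on which $\dot y>0$, and $md=0$. The vector $(p,b,md)$ solves a linear system on $(0,\infty)$, so it vanishes identically. This proves the claim.

### A.4 Proofs of Proposition A.1 and Theorem 3.1

If $p\equiv0$, then $\Sigma$ is a smooth cone with vertex $o$, and $A=\{x>0\}$.

Otherwise the claim and $b(0)=d(0)$ give $p(0)d(0)>0$. Suppose both are positive and that $pd$ has a first zero $s_1$.

- If $p(s_1)=0$, the first equation in (5) forces $b(s_1)\ge0$, so $z(s_1)\ge0$.
- If $d(s_1)=0$, then $b(s_1)\le0$, since otherwise (6) gives $\dot d\ge-Kd$ just before $s_1$. So $z(s_1)\le0$.

Both contradict the claim. Hence $p,d>0$ everywhere, so $\sigma>0$ and $x\ge x(0)>0$ on $\Sigma$. The connected set $\{x<x(0)\}$ lies outside $A$, and $\mu(A)<\frac12$.

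If $p(0)$ and $d(0)$ are negative, the same argument gives $x(0)<0$ and $A\supset\{x>x(0)\}$. Then $\mu(A)>\frac12$. This proves Proposition A.1.

Now let $A$ be any isoperimetric set of measure $\frac12$. Its symmetrisation is isoperimetric, so it is a central half-space. Thus central half-spaces are isoperimetric, and $A$ bisects almost every sphere about $o$. The coarea formula and the spherical isoperimetric inequality give
$$\operatorname{Per}(A)\ge\int_{\partial^*A}\sqrt{1-\sigma^2}\ \ge\ \operatorname{Per}(\{x>0\}).$$
Equality forces $\sigma=0$ almost everywhere, so $A$ is a cone. It also forces the spherical sections to be hemispheres. Hypothesis (H) is checked for (1) in Appendix B.1. ∎

## B Proofs of Theorem 3.2 and Proposition 3.3

### B.1 Elementary functions and the size of $\kappa$

Put $w=r^2$. A prime denotes $d/dr$ and a subscript $w$ denotes $d/dw$. Define
$$j=S/r,\qquad \ell=r\coth r-1,\qquad L=\ell/r=j'/j,\qquad \Lambda=\ell/w=\sum_{l\ge1}\frac2{w+\pi^2l^2}.$$
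The series shows that $\Lambda$ and $\ell_w$ are positive, strictly decreasing and convex in $w$, with value $\frac13$ at $0$. It also shows that $(w\ell)_w$ is concave. Direct computation gives
$$L'=1-L^2-2\Lambda=r^{-2}-S^{-2}>0,\qquad L\coth r=L^2+\Lambda=1-2\ell_w,\qquad L'-\Lambda=r\Lambda'\le0.\tag{7}$$
The two laws have $q=c(1+\ell)$ and $q=c(1+\ell)+k(1-2\ell_w)$. Both satisfy (H), and both have $\nabla^2V\ge c$.

For $i\in\{m,k\}$ let $\rho_i\propto S^ie^{-V}$ be a probability density on $(0,\infty)$, and write $\langle\cdot\rangle_i$ for its expectation. Thus $\rho_k$ is the radial law of $\mu$, and $\rho_m$ is the radial law on a central hyperplane.

**Proof of Proposition 3.3.** Let $\bar\chi$ be the mean of a $\chi_k$ variable. Then (2) says $\kappa=\bar\chi\langle1/S\rangle_k=\bar\chi/\langle S\rangle_m$. The law $\rho_k$ stochastically dominates $\chi_n/\sqrt c$, and $\mathbb E\chi_n^{-1}=1/\bar\chi$. With $S\ge r$ this gives $\kappa^2\le c$.

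For the lower bound we may assume $c'=c-k/3>0$. The function $je^{-w/6}$ decreases from $1$. Hence $S\le re^{w/6}$, and for the Riemannian normal $\rho_m$ is stochastically dominated by the density proportional to $r^me^{-(c'+1/3)w/2}$. Therefore $\langle S\rangle_m\le\bar\chi\,(c'+\frac13)^{k/2}(c')^{-(k+1)/2}$, and
$$\kappa^2\ge c'\Big(1+\frac1{3c'}\Big)^{-k}\ge c'-\frac k3=c-\frac{2k}3.$$

As $c\downarrow0$, completing the square gives $\int_0^\infty S^ie^{-cw/2}dr\asymp c^{-1/2}e^{i^2/(2c)}$, and $k^2-m^2=2n-3$. For the wrapped normal, $\langle1/S\rangle_k\asymp c^{n/2}$ because $r^k/S$ is integrable. ∎

### B.2 A lower bound for the angle

Define
$$g=\frac{1+k\Lambda/c}{cr}\quad\text{(Riemannian normal)},\qquad g=\frac1{cr}\quad\text{(wrapped normal)}.$$

**Lemma B.1 (Angle bound).** *Let $A$ be a symmetrised isoperimetric set with $0<\mu(A)<\frac12$ and $H>0$. Then $\sigma\ge Hg$ on $\Sigma$.*

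**The barrier.** Put $f=Sg$, $\Delta_0f=f''+m\coth r\,f'$ and $\mathcal Bf=(V'f)'-\Delta_0f$. We claim that
$$\mathcal Bf\le C,\qquad V'f-S\le kf',\qquad f'\le f\coth r.\tag{8}$$
Write $f=j/c+f_1$, where $f_1=kj'/(c^2r)$ for the Riemannian normal and $f_1=0$ for the wrapped normal. The even function $f_1$ has nonnegative Taylor coefficients, so $f_1'\ge0$ and $\Delta_0f_1\ge0$. In both cases $V'f=S+kj'/c$, which gives the second inequality. For the first,
$$c(\mathcal Bf-C)\le kj''-\Delta_0j=mj(L'-\Lambda)\le0.$$
The third holds because $g$ decreases.

**The equation on $\Sigma$.** Let $u=S\sigma=-\partial_\nu C$, which is positive by Proposition A.1. The Hessian of $C$ is $C$ times the metric, so the Codazzi equation gives
$$-\Delta_\Sigma u=\langle\nabla_\Sigma\operatorname{tr}\mathrm{II},\nabla_\Sigma C\rangle+C\operatorname{tr}\mathrm{II}+|\mathrm{II}|^2u.$$
Substituting $\operatorname{tr}\mathrm{II}=H-uV'/S$ yields
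$$HC=-\Delta_Vu+\big[(1-\sigma^2)V''+\sigma^2q-|\mathrm{II}|^2\big]u.\tag{9}$$
For a radial function $f$,
$$\Delta_Vf=(1-\sigma^2)(f''-V'f')+(m+\sigma^2)f'\coth r+\sigma f'\operatorname{tr}\mathrm{II}.\tag{10}$$

**The touching point.** Suppose $u/f$ has a local minimum $\lambda<H$ at a point where $f>0$ and (8) holds. Put $\vartheta=H/\lambda>1$ and $\xi=(V'f-\vartheta S)/(kf)$. At that point
$$\operatorname{tr}\mathrm{II}=-k\xi\sigma,\qquad |\mathrm{II}|^2\ge k\xi^2\sigma^2,\qquad qf=k\xi f\coth r+\vartheta C,\qquad \Delta_Vu\ge\lambda\Delta_Vf.$$
Insert these and (10) into (9), and divide by $\lambda$:
$$\vartheta C\le(1-\sigma^2)\,\mathcal Bf+\sigma^2\big[\vartheta C-k(\coth r-\xi)(f'-\xi f)\big].$$
By (8), $\mathcal Bf<\vartheta C$ and $\xi<f'/f\le\coth r$. The right side is thus a convex combination of two numbers smaller than $\vartheta C$, a contradiction.

**Infinity.** Suppose $\inf u/f<H$. Put $f_\varepsilon=f-\varepsilon S$. Since $g\to0$, the set $\Sigma\cap\{f_\varepsilon>0\}$ is relatively compact, and $u/f_\varepsilon$ attains its minimum there. These minima tend to $\inf u/f$ as $\varepsilon\downarrow0$.

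If the minimum points accumulate, then $u/f$ attains its infimum, which we have excluded. Otherwise they tend to infinity. For large $r$ we have $\mathcal BS>0$ and $V'S>kC$, so $f_\varepsilon$ satisfies (8) at those points. The touching argument applied to $f_\varepsilon$ again gives a contradiction. ∎

### B.3 A one dimensional inequality

Put $a_i=\rho_i'/\rho_i=i\coth r-V'$ and $\mathcal D_if=-f'-a_if$. All functions below are smooth and of polynomial growth. The solution of $\mathcal D_if=u-\langle u\rangle_i$ with $f(0)=0$ is the Stein kernel
$$\mathcal S_iu(r)=\frac1{\rho_i(r)}\iint_{r_1<r<r_2}\big(u(r_2)-u(r_1)\big)\rho_i(r_1)\rho_i(r_2)\,dr_1dr_2.\tag{11}$$
It is odd and smooth when $u$ is even and smooth. It is nonnegative when $u$ is nondecreasing. Define
$$\tau=\mathcal S_m(cw),\qquad D=\mathcal S_k(cw)-\tau,\qquad E=\tau\coth r-\tau'.$$
Since $a_k=a_m+\coth r$,
$$\mathcal D_kD=\tau\coth r+\text{const}.\tag{12}$$

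**Lemma B.2.** *For the Riemannian normal with $n\ge3$, put $Y=\tau/r$ and $\eta=m\Lambda/c$. Then (a) $Y\ge1+\eta$, (b) $Y/(1+\eta)$ is nonincreasing, and (c) $Y$ is decreasing and convex in $w$.*

*Proof.* Let $\mathcal Mf=(\mathcal D_mf)_w$. If $f(0)=0$, then each component of $\{f\neq0\}$ in $(0,\infty)$ contains a point where $\mathcal Mf$ has the strict sign of $f$. Indeed, $\rho_mf$ vanishes at both ends of the component and $(\rho_mf)'=-\rho_m\mathcal D_mf$. So if $f>0$ there, $\mathcal D_mf$ takes a negative value and later a positive one.

By (7), the function $h=L'+mL\coth r=1-\Lambda+(m-1)(1-2\ell_w)$ is increasing and concave in $w$. We compute
$$\mathcal M\tau=c,\qquad \mathcal M(r+r\eta)=c-\tfrac mch_w,\qquad \mathcal Mr=c-m\ell_w,\qquad \mathcal Mr^3=2cw-3-m-m(w\ell)_w.$$

Since $\mathcal M(\tau-r-r\eta)>0$, (a) holds.

For $\beta>0$ the function $\mathcal M(\tau-\beta(r+r\eta))$ is nonincreasing. So $Y-\beta(1+\eta)$ cannot be negative and later positive. This is (b), and it implies that $Y$ decreases.

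For $\beta,\beta'\ge0$ the function $\mathcal M(\tau-\beta r+\beta'r^3)$ is convex in $w$. So $Y-(\beta-\beta'w)$ cannot take the signs $-,+,-$ in that order. If $Y$ exceeded one of its chords, raising that chord slightly would produce this pattern. This proves (c). ∎

**Lemma B.3 (Kernel inequality).** *For both laws, all $n\ge2$ and all $c>0$, one has $E>0$ and $D<gE$ on $(0,\infty)$.*

**Riemannian normal, $n\ge3$.** We have $E=\ell Y-2wY_w\ge\ell Y>0$. Differentiating the equation for $\tau$ gives
$$E'+a_kE=2cr+(k-c-q)\tau.$$
Put $\Psi=E-crD$. By (12),
$$\Psi'+a_k\Psi=\text{const}\cdot r+(k-c)\tau-cD.$$
Introduce the operator
$$\mathcal Tf=\rho_k^{-1}(\rho_kf/r)'=2f_w+\Big(\frac mw+k\Lambda-c\Big)f.$$
Substituting $cD=(E-\Psi)/r$ gives $\mathcal T\Psi=\text{const}+(k-c-\Lambda)Y+2Y_w$.

Let $F=Y(0)-Y$. It vanishes at $0$ and is increasing and concave in $w$. Then
$$\mathcal T\Big(\Psi+\frac kmF\Big)=\text{const}+\frac2mF_w+\frac{kF}w+\Big[\frac{k^2}m\Lambda F-\Big(k+\frac cm\Big)F-\Lambda Y\Big].$$
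The terms $F_w$ and $F/w$ are nonincreasing. Lemma B.2(b) says that $-\Lambda_wY\le(\frac cm+\Lambda)F_w$. Hence the $w$-derivative of the bracket is at most
$$\Big[\Big(\frac{k^2}m+2\Big)\Lambda-k\Big]F_w\le0.$$
Here we used $\Lambda\le\frac13$ and $k^2/m+2=m+4+1/m\le3k$.

So $\mathcal T(\Psi+\frac kmF)$ is nonincreasing. The function $\rho_k(\Psi+\frac kmF)/r$ vanishes at $0$ and at infinity, and its derivative can change sign only from positive to negative. Therefore $\Psi+\frac kmF\ge0$.

To bound $F$, subtract from the equation for $\tau$ its value at $0$:
$$kF=rY'+m\ell Y-cw(Y-1)\le cw(\eta Y-Y+1)\le cw\,\eta^2Y.$$
The last step uses $1\le Y/(1+\eta)$. Thus $\frac kmF\le\eta\ell Y\le\eta E$, and
$$crD=E-\Psi\le(1+m\Lambda/c)E<(1+k\Lambda/c)E=crgE.$$

**Riemannian normal, $n=2$.** Here $\tau=r$, $E=\ell$ and $D=\mathcal S_1\ell$. The function
$$\mathcal D_1(\tanh r)-c\ell=c\Big(1-\frac{2r}{\sinh2r}\Big)-C^{-2}-1$$
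is increasing. So $cD\le\tanh r$, and $\tanh r<3L$ by (7).

Next, $\mathcal D_1L=c\ell-1+\Lambda$. Hence $cD=L+\mathcal S_1(\omega\ell)$, where $\omega=(\frac13-\Lambda)/\ell$. The function $\omega$ is the average of $(\pi l)^{-2}$ with weights proportional to $(w+\pi^2l^2)^{-1}$. These weights shift towards larger $l$ as $w$ grows, so $\omega$ decreases. Formula (11) then gives $\mathcal S_1(\omega\ell)\le\omega D$.

By (7), $1-3\Lambda\le L^2$, that is, $\omega\le\Lambda/3$. Therefore $cD<L+\Lambda L/c=cgE$.

**Wrapped normal.** Here $a_k=k/r-cr$, so $\mathcal S_k(cw)=r$. Since $\mathcal D_mr=cw+\ell-k$, we have $D=\mathcal S_m\ell\ge0$. With $\bar\ell=\langle\ell\rangle_m$, the equation for $D$ gives
$$E=\ell-D\coth r+D'=crD+\bar\ell-kD/r.$$
Let $f=\bar\ell r/k-D$. Then
$$\frac{\mathcal D_mf}\ell=\frac{\bar\ell}k\Big(\frac c\Lambda+1\Big)-1$$
is strictly increasing. So $\rho_mf$, which vanishes at both ends, first strictly increases and then strictly decreases. Hence $f>0$, and $E>crD\ge0$. ∎

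### B.4 Proof of Theorem 3.2

**The joint minimisation.** Fix $c_0>0$ and one of the two families. For $c\ge c_0$ put
$$\delta(A,c)=\frac{\operatorname{Per}_c(A)}{\kappa(c)}-I(\mu_c(A)).$$
We first show that the infimum of $\delta$ over $A$ and $c\ge c_0$ is attained. If it is zero, the empty set attains it, so suppose it is negative.

The Bakry–Ledoux theorem [7] states that $\mathrm{Ric}+\nabla^2V\ge K>0$ implies $\operatorname{Per}(A)\ge\sqrt K\,I(\mu(A))$. With $\kappa^2\le c$ it gives, for $c>k$,
$$\delta(A,c)\ge\big(\sqrt{1-k/c}-1\big)I(\tfrac12).$$
The right side tends to $0$ as $c\to\infty$. So along a minimising sequence the values of $c$ are bounded, and so are the perimeters. Pass to a subsequence along which $c$ converges and the sets converge in $L^1_{\rm loc}$. The measures of the sets then converge, and perimeter is lower semicontinuous. This gives a minimiser.

**The derivative in $c$.** We claim that every minimiser $(A,c)$ has $\mu_c(A)\in\{0,\frac12,1\}$. Suppose not. After taking the complement and symmetrising, we may assume that $A$ is a symmetrised isoperimetric set with $0<\mu_c(A)<\frac12$. Varying its volume gives
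$$H=\kappa I'(\mu_c(A))>0.$$

Now keep $A$ fixed and vary $c$. We have $2c\,\partial_cV=cw$. Up to a constant factor, $\operatorname{Per}_c(A)/\kappa(c)$ is the ratio of the integrals of $e^{-V}$ over $\Sigma$ and over a central hyperplane. The moment bound of Appendix A.1 justifies differentiation, and
$$-2c\kappa\,\partial_c\delta=\int_\Sigma\big(cw-\langle cw\rangle_m\big)-H\int_A\big(cw-\langle cw\rangle_k\big)\,d\mu.$$
By (3) with $\phi=\tau$, the first integral equals $\int_\Sigma(\sigma^2E+H\sigma\tau)$. By the divergence theorem for the field $(\tau+D)\partial_r$, the second integral equals $\int_\Sigma\sigma(\tau+D)$. Lemmas B.1 and B.3 now give
$$-2c\kappa\,\partial_c\delta=\int_\Sigma\sigma(\sigma E-HD)\ \ge\ H\int_\Sigma\sigma(gE-D)\ >\ 0.$$
A slightly larger $c$ therefore lowers $\delta$, which contradicts minimality.

**Conclusion.** At volumes $0$ and $1$ we have $\delta\ge0$ trivially, and at volume $\frac12$ by Theorem 3.1. So $\min\delta=0$, and the inequality holds for all $c\ge c_0$, with $c_0$ arbitrary.

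A nontrivial equality case is a minimiser. It therefore has measure $\frac12$, and is a central half-space by Theorem 3.1. The Cheeger constant follows from concavity of $I$, which gives $I(v)\ge2I(\frac12)\min\{v,1-v\}$. ∎

## C Proof of Theorem 4.1

**One resolvent step.** For an integrable function $f$ on a probability space, let $f^*$ be its decreasing rearrangement on $(0,1)$, and put $M_f(v)=\int_0^vf^*$. Let $f$ be bounded and $u=(1-\varepsilon\mathcal L)^{-1}f$. The resolvent is Markov and preserves $\mu$, so $M_u\le M_f$, with equality at $0$ and $1$.

Put $v(a)=\mu(u>a)$. Testing the equation with truncations of $u$ gives, for almost every $a$,
$$-\varepsilon\frac d{da}\int_{\{u>a\}}|\nabla u|^2d\mu=\int_{\{u>a\}}(f-u)\,d\mu\le(M_f-M_u)(v(a)).$$
The coarea formula, the Cauchy–Schwarz inequality and Theorem 3.2 then give
$$\varepsilon\kappa^2I(v(a))^2\le-v'(a)\,(M_f-M_u)(v(a)).$$
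Divide by the left side and integrate over $u^*(v_2)<a<u^*(v_1)$, where $0<v_1<v_2<1$. This shows that $u^*$ is locally Lipschitz and that
$$M_u-\varepsilon\kappa^2I^2M_u''\le M_f.\tag{13}$$

Now let $\tilde f$ be bounded and nonincreasing on $(\mathbb R,\gamma)$, with the same mean as $f$ and with $M_f\le M_{\tilde f}$. Its OU resolvent $\tilde u$ with parameter $\varepsilon\kappa^2$ is nonincreasing. Integrating its equation over half-lines gives (13) for $\tilde u,\tilde f$, with equality. Hence $M_u-M_{\tilde u}$ is convex wherever it is positive. It vanishes at $0$ and $1$, so $M_u\le M_{\tilde u}$.

**Parts (i) and (ii).** Iterate $N$ times from $\tilde f=f^\sharp$ with $\varepsilon=t/N$, and let $N\to\infty$. This gives
$$M_{P_tf}\le M_{T_{\kappa^2t}f^\sharp},$$
with equality at $1$. The inequality extends to $f\in L^1$ by truncation. By the Hardy–Littlewood–Pólya theorem it is equivalent to (i). For $f=1_A$, evaluating it at $\mu(B)$ gives (ii).

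**Part (iii).** Since (i) implies (ii) at any rate, it suffices to treat (ii). Suppose it holds with rate $\lambda$. Take $A=B$ to be a central half-space, and let $\xi$ be the signed distance to its boundary, positive on $A$. Then
$$\mathbb P(X_0\in A,\ X_t\notin A)\ge\frac{\arccos e^{-\lambda t}}{2\pi}=\frac{\sqrt{\lambda t}}{\sqrt2\,\pi}+o(\sqrt t).$$

By Itô's formula, $\xi(X_t)=\xi(X_0)+\sqrt2\,\beta_t+R_t$. Here $\beta$ is a real Brownian motion independent of $X_0$, and $R_t=\int_0^t\mathcal L\xi(X_s)\,ds$. Since $|\mathcal L\xi|\le k+V'$ has finite moments, $\mathbb ER_t^4\le Kt^4$, so $\mathbb P(|R_t|>t^{3/4})\le Kt$.

The variable $\xi(X_0)$ has a continuous density, whose value at $0$ is $\operatorname{Per}(A)=\kappa/\sqrt{2\pi}$. Therefore
$$\mathbb P(X_0\in A,\ X_t\notin A)\le\mathbb P\big(0<\xi(X_0)\le t^{3/4}-\sqrt2\,\beta_t\big)+Kt=\frac{\kappa\sqrt t}{\sqrt2\,\pi}+o(\sqrt t).$$
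Comparing the two bounds gives $\lambda\le\kappa^2$. ∎
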